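# The Region of Convergence of the Modified Barrier-Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the initial Lagrange multipliers from which the modified barrier-augmented Lagrangian (MBAL) method converges when its barrier-penalty parameter $k$ is fixed. The subproblems are minimized globally, and the problem has a unique solution that satisfies the standard second-order conditions. The known analysis covers a ball of radius proportional to $k$. We show that this order cannot be improved. On one $C^\infty$ problem with two linear equalities and a redundant inequality, the method fails, for every $k\ge1$, on an open set of multipliers within distance $5k$ of the optimal ones. On an explicit polynomial problem it fails on an open set for every large $k$. In contrast, if the constraints are analytic and the relaxed inequalities define a compact set, then every large $k$ gives convergence from all initial multipliers. If, in addition, there are no equalities, each step contracts the multiplier error by a factor $O(1/\ln k)$, and this order is sharp.

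## 1. Introduction

In this paper we determine how far the global convergence theory of the MBAL method of Goldfarb, Polyak, Scheinberg and Yuzefovich [8] can be strengthened. The method handles inequalities by Polyak's modified barrier function [12] and equalities by the augmented Lagrangian of Hestenes [9] and Powell [13]. Its subproblems are as smooth as the data, which is its advantage over Rockafellar's method [14].

The analysis in [8], like that of Bertsekas [1] for the quadratic multiplier method, chooses the parameter $k$ after the initial multipliers $w^0$. It requires $\|w^0-w^*\|\le\delta k$, where $w^*$ is the optimal multiplier vector, and its authors describe a large parameter as the price of a poor initial estimate. This leaves open whether the price has to be paid, or whether one large $k$ works for every $w^0$.

Other convergence theories for nonconvex problems do not settle this. Conn, Gould and Toint [6] adjust the parameter and skip some multiplier updates, and Birgin, Floudas and Martínez [2] confine the multipliers to a box. Wang and Li [17] construct variants that need no bound on the multipliers. Birgin et al. [3] allow a constant parameter in a class of unsafeguarded methods, but their conclusions concern Karush-Kuhn-Tucker points. On the negative side, the example of Wächter and Biegler [16] concerns line-search interior point methods. That of Kanzow and Steck [10] concerns the quadratic method with subproblems that are not minimized globally.

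Our main contribution is a pair of examples showing that the price is real, even with exact global minimization. In both, the feasible set is a single point defined by linear equations, there is one inactive inequality, and all assumptions of [8] hold. Rockafellar's method solves both in finitely many steps from any start. The first example shows that the radius $\delta k$ is optimal up to a constant factor. The second is polynomial, and it also defeats parameter sequences that increase slowly to infinity.

We also show that both examples are needed. The first has a compact relaxed constraint set but is not analytic, and the second is analytic but lacks compactness. When the two properties hold together, the threshold for $k$ is independent of $w^0$. No constraint qualification is needed away from the solution.

Section 2 lists the assumptions, and Section 3 recalls the method and introduces our test problem. The results are stated and discussed in Section 4. The examples are verified in Section 5, and the convergence theorems are proved in Section 6.

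## 2. Problem statement and basic assumptions

Let $f_0,\dots,f_p,g_1,\dots,g_q$ be $C^2$ functions on $\mathbf R^n$. The problem is

$$\text{minimize } f_0(x)\quad\text{s.t.}\quad f_i(x)\ge0,\ i=1,\dots,p,\qquad g_j(x)=0,\ j=1,\dots,q. \tag{1}$$

We always assume that (1) has a unique global solution $x^*$. With $I=\{i\ge1: f_i(x^*)=0\}$, we also assume the following.

- **C1.** The vectors $\nabla f_i(x^*)$, $i\in I$, and $\nabla g_j(x^*)$, $j=1,\dots,q$, are linearly independent. We denote the unique multiplier vector by $w^*=(u^*,v^*)$.
- **C2.** The Hessian of $f_0-\sum u_i^*f_i-\sum v_j^*g_j$ at $x^*$ is positive definite on the orthogonal complement of these vectors.
- **C3.** $u_i^*>0$ for $i\in I$.

Let $\Omega_k=\{x: f_i(x)\ge-1/k,\ i=1,\dots,p\}$, and let $\Omega_k^\circ$ be the set where all these inequalities are strict. We use three further conditions, each only where stated. The first is the global assumption of [8], and it refers to the function $F$ of Section 3.

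- **A1.** For some $k_0>0$ and all $u\ge0$ and $v$, the level sets of $F(\cdot,u,v,k_0)$ are bounded.
- **A2.** $\Omega_{k_0}$ is compact for some $k_0>0$.
- **A3.** On an open set containing $\Omega_{k_0}$, the constraint functions are definable in an o-minimal structure over the real field.

Clearly A2 implies A1. Condition A3 holds for polynomial constraints and, under A2, for real analytic constraints (see [7]). It does not restrict $f_0$.

We write $\|\cdot\|$, $|\cdot|$ and $|\cdot|_1$ for the $l_\infty$, Euclidean and $l_1$ norms, $a_+=\max\{a,0\}$, and $\nabla g$ for the Jacobian of $g$.

## 3. The modified barrier-augmented Lagrangian method

For $w=(u,v)\in\mathbf R^p_{++}\times\mathbf R^q$, the MBAL function is

$$F(x,u,v,k)=f_0(x)-\frac1k\sum_{i=1}^pu_i\ln(kf_i(x)+1)-v^Tg(x)+\frac k2|g(x)|^2$$

on $\Omega_k^\circ$, and $+\infty$ elsewhere. An *MBAL step* selects any global minimizer $\hat x$ of $F(\cdot,u,v,k)$ and sets

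$$\hat u_i=\frac{u_i}{kf_i(\hat x)+1},\qquad \hat v=v-kg(\hat x). \tag{2}$$

Stationarity of $\hat x$ gives

$$\nabla f_0(\hat x)=\sum_{i=1}^p\hat u_i\nabla f_i(\hat x)+\nabla g(\hat x)^T\hat v. \tag{3}$$

An *MBAL sequence* obtains $(x^{s+1},w^{s+1})$ from $w^s$ by a step with parameter $k^s$. The *radius of convergence* $R(k)$ is the supremum of the numbers $R$ such that every MBAL sequence with $k^s\equiv k$, $u^0>0$ and $\|w^0-w^*\|<R$ converges to $(x^*,w^*)$.

Both main examples have the form

$$\text{minimize } 0\quad\text{s.t.}\quad f(x)\ge0,\quad \xi=0,\quad\eta=0,\qquad x=(\xi,\eta)\in\mathbf R^2, \tag{4}$$

with $f(0)>0$. Here $x^*=0$ and $w^*=0$. Conditions C1–C3 hold, the subspace in C2 being $\{0\}$.

For (4) it is convenient to put $t=1/k$, $z=v/k$ and $\mu=u/k^2$. Then $\hat x$ minimizes

$$\Phi(x)=\tfrac12|x-z|^2-\mu\ln(f(x)+t), \tag{5}$$

and (2) and (3) become

$$\hat z=z-\hat x,\qquad\hat\mu=\frac{\mu t}{f(\hat x)+t},\qquad \hat x-z=\frac{\hat\mu}t\nabla f(\hat x). \tag{6}$$

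## 4. Convergence results

Under A2 there is a $\delta>0$ such that $R(k)\ge\delta k$ for all large $k$. This is essentially the content of [8, Theorems 5.1 and 5.2]; see Lemma 6.1 below. Our first result is the matching bound.

**Theorem 4.1.** *There is a $C^\infty$ function $f$ with $f(0)>0$, for which $\{f\ge0\}$ is a rectangle and every $\Omega_k$ is compact, such that problem* (4) *has the following property. For every $k\ge1$ there is a nonempty open set $W_k\subset\mathbf R_{++}\times\mathbf R^2$ such that:*

- *$\|w-w^*\|<5k$ for all $w\in W_k$;*
- *every MBAL sequence with $k^s\equiv k$ and $w^0\in W_k$ satisfies $w^{2s}\in W_k$ and $\|x^s-x^*\|\ge2$ for all $s\ge1$.*

*In particular, $R(k)\le5k$.*

**Theorem 4.2.** *Let $l\ge1$ be an integer and let*

$$f(\xi,\eta)=(1-\xi)^{6l-5}(1-\xi\eta^2)^2-\eta^{8l}. \tag{7}$$

*Then problem* (4) *satisfies* A1. *Moreover, there are $k_1,\varepsilon_0>0$ and nonempty open sets $W_k\subset\mathbf R_{++}\times\mathbf R^2$, $k\ge k_1$, such that:*

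- *$\|w-w^*\|<k^{1+1/(4l)}$ for all $w\in W_k$;*
- *if $k^0\ge k_1$ and $1\le k^{s+1}/k^s\le1+\varepsilon_0$ for all $s$, then every MBAL sequence with $w^0\in W_{k^0}$ satisfies $\|x^{s+1}-x^*\|\ge\frac12(k^s)^{1/(4l)}$ for all $s\ge0$.*

For $l=1$ the constraint is $(1-\xi)(1-\xi\eta^2)^2\ge\eta^8$. Letting $l$ grow shows that no bound $R(k)\ge ck^{a}$ with a fixed $a>1$ holds for all polynomial problems satisfying A1. The theorem also allows $k^s\to\infty$, the regime in which [8] obtains superlinear convergence. The iterates are then unbounded.

The failure comes from the interaction of the two updates in (2). A large $v$ presses $\hat x$ against the pole of the barrier at a point where $\nabla f$ is small, which makes $\hat u$ very large. At the next step this multiplier drives the iterate to a distant point where $f$ is large. The resulting violation of the equalities restores the old $v$.

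Rockafellar's method has no such difficulty on (4). Its step minimizes the Euclidean norm of $\hat w=((u-kf(x))_+,\,v-kx)$. Choose $\sigma>0$ with $f\ge\sigma$ on the disk $|x|\le\sigma$. Comparison with the projection of $v/k$ onto this disk gives

$$|\hat w|^2\le(u-\sigma k)_+^2+(|v|-\sigma k)_+^2\le(|w|-\sigma k)_+^2 .$$

That method therefore reaches $(x^*,w^*)$ in finitely many steps, for every $k>0$ and every start.

We now turn to the positive results.

**Theorem 4.3.** *Suppose that* C1–C3 *hold at the unique solution of* (1) *and that* A2 *and* A3 *hold. Then there are $\bar k$ and $C$, depending only on the problem, such that $R(k)=\infty$ for all $k\ge\bar k$. Every MBAL sequence with $k^s\equiv k\ge\bar k$ satisfies, for all large $s$,*

$$\max\{\|x^{s+1}-x^*\|,\ \|w^{s+1}-w^*\|\}\le\frac Ck\|w^s-w^*\|. \tag{8}$$

By Theorem 4.1, A3 cannot be replaced by $C^\infty$ smoothness. By Theorem 4.2, A2 cannot be replaced by A1.

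If $q\ge1$, no contraction factor below one can hold for all $w$, because under A2 the change $\hat v-v$ is bounded for fixed $k$. If $q=0$, there is such a factor, but it is much larger than the one in (8).

**Theorem 4.4.** *Under the assumptions of Theorem* 4.3, *let $q=0$. Then there is a $C$ such that, for all large $k$, every MBAL step from any $u\in\mathbf R^p_{++}$ satisfies*

$$\|\hat u-u^*\|\le\frac C{\ln k}\|u-u^*\|.$$

*There is a polynomial problem with $n=1$ and $p=2$ that satisfies these assumptions and on which, for every large $k$, some $u$ gives $\|\hat u-u^*\|\ge\|u-u^*\|/(4\ln k)$.*

All four theorems concern the exact method without safeguards. Our proof of Theorem 4.3 gives no explicit value of $\bar k$.

## 5. Proof of Theorems 4.1 and 4.2

In both proofs we find an open set of pairs $(\mu,z)$ that is mapped into itself by two MBAL steps. The symbols $O$ and $o$ refer to $k\to\infty$. They are uniform over the stated ranges of $(\mu,z)$ and over all choices of minimizer.

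For Theorem 4.1 we need, for every small $t$, a point of the level curve $f=-t$ at which $|\nabla f|$ is of order $t$. If these points lay on a curve of finite length, $\ln|f|$ would be bounded along it, which is impossible. We therefore let them sweep repeatedly along one side of a rectangle. A similar motion underlies the counterexample of Bolte, Daniilidis, Ley and Mazet [4] to the Kurdyka-Łojasiewicz inequality.

**Proof of Theorem 4.1:** *The function.* Let $Q=[-5,5]\times[-2,1]$ and $Q'=[-\frac92,0]\times[-\frac32,0]$. Choose a $C^\infty$ function $\chi:\mathbf R^2\to[0,1]$ that is positive exactly on $\operatorname{int}Q$ and equals $1$ on $Q'$. Choose a nondecreasing, unbounded $C^\infty$ function $\theta$ with $\theta(a)=0$ for $a\le0$ and $\theta(a)=\exp(-a^{-1/2})$ for $0<a\le1$. Put

$$\tilde f(x)=\chi(x)e^{-\xi-\eta}-\theta(\eta-1)-\theta(-\eta-2)-\theta(|\xi|-5).$$

On $[2,4]\times(1,2)$ we have $\tilde f=-e^{-T_0}$, where $T_0=(\eta-1)^{-1/2}$.

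For integers $j\ge1$ and $0\le i<m_j$, define

$$m_j=\lceil j^{1/2}\rceil,\qquad h_j=j^{-5/4},\qquad\eta_j=1+100j^{-1/4},\qquad\sigma_j=\sum_{j'<j}m_{j'}h_{j'},$$

$$\xi_{ji}=3+\frac i{m_j},\qquad\tau_{ji}=\sigma_j+ih_j,\qquad T_{ji}(x)=\tau_{ji}+(\eta_j-\eta)\frac{\xi-\eta_j}{\xi_{ji}},$$

$$P_{ji}=\{x:\ |\xi-\xi_{ji}|\le1/(3m_j),\ |\eta-\eta_j|\le10h_j\}.$$

Note that $\sigma_j\sim4j^{1/4}$, that $\eta_j-\eta_{j+1}\sim25h_j$, and that $T_0\sim j^{1/8}/10$ on $P_{ji}$. We use only the indices $j\ge j_0$, where $j_0$ is so large that:

- the rectangles $P_{ji}$ are disjoint subsets of $[2,4]\times(1,2)$, and those with larger $j$ lie lower;
- on $P_{ji}$ we have $\frac12\le(\xi-\eta_j)/\xi_{ji}\le1$ and $j^{1/8}/20\le T_0\le T_{ji}$;
- $\sigma_{j+1}+10h_j\le\sigma_{j+2}$.

Fix a $C^\infty$ function $\psi:\mathbf R\to[0,1]$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. On $P_{ji}$ set

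$$T=T_0+\psi\big(3m_j(\xi-\xi_{ji})\big)\,\psi\Big(\frac{\eta-\eta_j}{10h_j}\Big)(T_{ji}-T_0),\qquad f=-e^{-T}.$$

Elsewhere set $f=\tilde f$. Thus $T_0\le T\le T_{ji}$ on $P_{ji}$. We have $T=T_{ji}$ on the concentric rectangle of half the size, which we call the *core*.

On $P_{ji}$, each derivative of $T$ and of $T_0$ is bounded by a power of $j$, while $e^{-T}\le e^{-T_0}\le\exp(-j^{1/8}/20)$. The modifications of $\tilde f$ therefore form a series that converges uniformly together with all its derivatives, so $f$ is $C^\infty$. Also $f(0)=1$, $\{f\ge0\}=Q$, every $\Omega_k$ is compact, and $f\le\min\{e^{-\xi-\eta},e^7\}$.

*The upper edge of $\Omega_k^\circ$.* Let $k$ be large and let $\tau=\ln k$. There is a unique pair $(j,i)$ with $\tau_{ji}\le\tau<\tau_{ji}+h_j$. Write $m,h,\bar\xi,\bar\eta$ for $m_j,h_j,\xi_{ji},\eta_j$. Then $\sqrt h=o(1/m)$, and $t=e^{-\tau}$ decays faster than every power of $h$. We claim that

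$$x\in\Omega_k^\circ,\ \ \eta>\bar\eta\quad\Longrightarrow\quad\eta\le\bar\eta+40h,\ \ |\xi-\bar\xi|\ge\frac1{2m}. \tag{9}$$

If such an $x$ were in none of the rectangles, we would have $f(x)\le-\exp(-j^{1/8}/10)<-t$. So $x\in P_{j'i'}$ for some $j'\le j$, and

$$\tau<T(x)\le T_{j'i'}(x)\le\tau_{j'i'}+10h_{j'}.$$

There are three cases.

- If $j'\le j-2$, the right side is at most $\sigma_{j'+2}\le\tau$, which is impossible.
- If $j'=j-1$, then $ih_j+(m_{j-1}-i')h_{j-1}<10h_{j-1}$. Hence $\bar\xi=3+o(1)$ and $\xi=4-o(1)$.
- If $j'=j$, then $i'\ne i$, because $T_{ji}<\tau_{ji}\le\tau$ where $\eta>\bar\eta$ in $P_{ji}$. Hence $|\xi-\bar\xi|\ge2/(3m)$.

In the last two cases $\eta\le\eta_{j-1}+10h_{j-1}\le\bar\eta+40h$. This proves (9).

*The first step.* Let $(\mu,z)$ belong to

$$U_k=\{(\mu,z):\ 0<\mu<t,\ \ |z_1-\bar\xi|<1/(10m),\ \ |z_2-z_1|<h\}.$$

The point $y=(z_1,\bar\eta-4h)$ lies in the core of $P_{ji}$, and $T(y)\ge\tau_{ji}+2h\ge\tau+h$. Hence $f(y)+t\ge th/2$. Since $f\le e^7$, the inequality $\Phi(\hat x)\le\Phi(y)$ gives

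$$(\hat\xi-z_1)^2+(z_2-\hat\eta)^2\le(z_2-\bar\eta+4h)^2+o(h). \tag{10}$$

As $1\le z_2-\bar\eta\le4$, it follows that $\hat\eta>\bar\eta-5h$. By (9) we have $\hat\eta\le\bar\eta+40h$, so (10) also gives $\hat\xi-z_1=O(\sqrt h)$. Thus $|\hat\xi-\bar\xi|<1/(6m)$, and a second use of (9) shows that $\hat\eta\le\bar\eta$.

Consequently $\hat x$ is interior to the core, and $\tau<T(\hat x)\le\tau+5h$. The second component of the last equation in (6) now yields

$$\hat\mu=\bar\xi\,e^{T(\hat x)-\tau}\,\frac{z_2-\hat\eta}{\hat\xi-\bar\eta}=\bar\xi+O(\sqrt h). \tag{11}$$

Moreover, $\hat x=(\bar\xi,1)+o(1)$ and $\hat z=(0,\bar\xi-1)+o(1)$.

*The second step.* Let $(x',\mu',z')$ result from a step taken at $(\hat\mu,\hat z)$. The point

$$y'=\hat z-\hat\mu\,(1,1)=-(\bar\xi,1)+o(1)$$

lies in $Q'$, so $f(y')+t\ge e^{-y_1'-y_2'}$. On the bounded set $\Omega_1$ we have $f+t\le e^{-\xi-\eta}(1+O(t))$. Since

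$$\tfrac12|x-\hat z|^2+\hat\mu(\xi+\eta)=\tfrac12|x-y'|^2+\text{const},$$

comparing $x'$ with $y'$ gives $|x'-y'|^2=O(t)$. Hence $z'=\hat\mu(1,1)+O(\sqrt t)$. Also $f(x')\ge e^3>\hat\mu$, so $\mu'<t$. By (11), $(\mu',z')\in U_k$.

Thus, for all $k$ beyond some $k_1\ge1$, two steps map $U_k$ into itself, and both primal iterates have norm at least $2$. Finally, replace $f$ by $k_1f$. In the variables $(\mu,z)$, a step for $k_1f$ with parameter $k\ge1$ is a step for $f$ with parameter $k_1k$. We may therefore take $W_k=\{(k^2\mu,kz):(\mu,z)\in U_{k_1k}\}$. On this set $u<k$ and $\|v\|<5k$. □

**Proof of Theorem 4.2:** On $\Omega_k^\circ$ we have $\ln(f+t)\le C\ln(2+|x|)$ for $k\ge1$. Hence A1 holds and the minimizers exist. Put $L=k^{1/(4l)}$, so that $t=L^{-4l}$. Because $f$ is even in $\eta$, every minimizer of (5) has $z_2\hat\eta\ge0$. Therefore

$$|\hat z_2|\le\max\{|z_2|,|\hat\eta|\}. \tag{12}$$

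*The first step.* Suppose that

$$0<\mu<t,\qquad z_1=\alpha L,\quad 0.55<\alpha<0.65,\qquad|z_2|<L^{4/5}. \tag{13}$$

At $y=(L+1,(L+1)^{-1/2})$ we have $f(y)+t\ge t/(L+1)$. Comparison with $y$ gives $|\hat x-z|\le(1-\alpha+o(1))L$. Since $\alpha>0.55$, this implies $2\le\hat\xi\le(1+o(1))L$.

Put $A=(\hat\xi-1)^{6l-5}(1-\hat\xi\hat\eta^2)^2\ge0$. The condition $\hat x\in\Omega_k^\circ$ reads $A+\hat\eta^{8l}<t$. It follows that $\hat\eta^2<1/L$ and $|1-\hat\xi\hat\eta^2|<\sqrt t$, and hence

$$\hat\xi=(1+o(1))L,\qquad\hat\eta^{8l}=(1+o(1))t,\qquad A=o(t).$$

The derivative of $\xi\eta^2$ at $\hat x$ in the direction $X=(2\hat\xi,-\hat\eta)$ is zero. Therefore

$$X^T\nabla f(\hat x)=8l\hat\eta^{8l}-\frac{2(6l-5)\hat\xi}{\hat\xi-1}A=(8l+o(1))t.$$

On the other hand, $X^T(\hat x-z)=2(1-\alpha+o(1))L^2$. By (6),

$$\hat z_1=-(1-\alpha+o(1))L,\qquad\hat\mu=(1-\alpha+o(1))\frac{L^2}{4l}. \tag{14}$$

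*The second step.* Suppose now that

$$z_1=-\beta L,\qquad\mu=\frac{\nu L^2}{4l},\qquad\beta,\nu\in[0.3,0.5],\qquad|z_2|<L^{4/5}. \tag{15}$$

As $\xi\to-\infty$, the polynomial $\omega\mapsto|\xi|^{-6l}f(\xi,|\xi|^{3/4}\omega)$ converges coefficientwise to $\omega^4-\omega^{8l}$. Let $M_l>0$ be the maximum of this limit. Then $\max_\eta f(\xi,\eta)\sim M_l|\xi|^{6l}$, and $f(\xi,\eta)\ge-1$ forces $\eta=O(|\xi|^{3/4})$. Also, $f$ is bounded above on every half-plane $\xi\ge\text{const}$. With $r=-\xi/L$ we thus have, uniformly in $x$,

$$f(x)+t\le(1+o(1))M_lL^{6l}\max\{r,L^{-1/2}\}^{6l}. \tag{16}$$

Define

$$\tilde\Phi=L^{-2}\Phi+\frac\nu{4l}\ln(M_lL^{6l}),\qquad G(r)=\tfrac12(r-\beta)^2-\tfrac32\nu\ln r.$$

The function $G$ is strongly convex on $r>0$, with minimizer $\zeta=\frac12\big(\beta+\sqrt{\beta^2+6\nu}\big)$. At the maximizer of $f$ on the line $\xi=-\zeta L$ we have $\tilde\Phi=G(\zeta)+o(1)$. By (16), $\tilde\Phi\to\infty$ uniformly where $r\le L^{-1/2}$, and $\tilde\Phi\ge G(r)-o(1)$ elsewhere.

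It follows that $\hat\xi=-(\zeta+o(1))L$ and $\hat\eta=O(L^{3/4})$. Since $\tilde\Phi(\hat x)$ is bounded above, we also have $f(\hat x)+t\ge cL^{6l}$ for some $c>0$. Thus

$$\hat z_1=\Big(\frac{\sqrt{\beta^2+6\nu}-\beta}2+o(1)\Big)L,\qquad\hat\mu=O(tL^{2-6l})<t. \tag{17}$$

*Iteration.* The function $\beta\mapsto\frac12(\sqrt{\beta^2+6\beta}-\beta)$ is increasing and maps $[0.35,0.45]$ into $[0.57,0.63]$. By (12), (14) and (17), for large fixed $k$ one step leads from (13) to (15), and the next leads back to (13).

Now increase $k$ between steps by a factor at most $1+\varepsilon_0$, leaving $w$ unchanged. This multiplies $\alpha$, $\beta$ and $\nu$ by factors $1+O(\varepsilon_0)$, and it preserves the inequalities $\mu<t$ and $|z_2|<L^{4/5}$. The same conclusion therefore holds when $\varepsilon_0$ is small.

Let $W_k$ be the set of multipliers described by (13), on which $\|w\|<kL$. Since $\zeta>0.8$ in (15), every step has $|\hat\xi|\ge L/2$. □

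## 6. Proof of Theorems 4.3 and 4.4

We show that every MBAL sequence enters the region $|w|\le\delta k$. Global minimality bounds $\hat v$ in terms of $w$. Stationarity, tested against a suitable direction, bounds $\hat u$ in terms of the decrease of $|v|^2$. Together these bounds exclude the exchange between $u$ and $v$ seen in Section 5.

Assume A2, and let $k\ge\max\{k_0,3\}$ and $t=1/k$. Choose $M$ so large that $e(f_i+1)\le M$ on $\Omega_{k_0}$ for $i=1,\dots,p$, and put

$$\ell_i(x)=\ln\frac M{f_i(x)+t}\ge1,\qquad B=\sum_{i=1}^pu_i\ell_i(\hat x).$$

Up to a term independent of $x$,

$$kF=kf_0+\sum_{i=1}^pu_i\ell_i+\tfrac12|v-kg|^2. \tag{18}$$

By C1 there is a continuous map $y(a,z)$, defined near $(0,0)\in\mathbf R\times\mathbf R^q$, with $y(0,0)=x^*$, $g(y)=z$ and $f_i(y)=a$ for $i\in I$. If $a>0$ is small and $|z|\le a$, then $f_i(y(a,z))\ge a$ for all $i=1,\dots,p$.

The first lemma is the estimate of [8]. It is stated there for bounded $w$, and we need it uniformly, so we include a proof.

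**Lemma 6.1.** *There are $\delta,C>0$ such that, for all large $k$, every MBAL step with $u>0$ and $|w|\le\delta k$ satisfies*

$$|\hat x-x^*|+|\hat w-w^*|\le Ck^{-1}|w-w^*|.$$

**Proof:** It suffices to find one $C$ for which the estimate eventually holds along every sequence of steps with $k\to\infty$ and $w/k\to0$. For small fixed $a>0$, comparison with $y(a,v/k)$ in (18) gives

$$f_0(\hat x)+\frac k2\Big|g(\hat x)-\frac vk\Big|^2\le f_0(y(a,v/k))+\frac{|u|_1}k\ln\frac Ma .$$

Thus every cluster point of the points $\hat x$ is feasible and has objective value at most $f_0(y(a,0))$. Letting $a\to0$ and using uniqueness, we get $\hat x\to x^*$. For $i\notin I$ this gives $\hat u_i=O(u_i/k)\to0$. Then (3) and C1 give $\hat w\to w^*$.

By C1 and C2, the map

$$(x,u_I,v)\mapsto\Big(\nabla f_0-\sum_{i\in I}u_i\nabla f_i-\nabla g^Tv,\ \ (f_i)_{i\in I},\ \ g\Big)$$

has a nonsingular Jacobian at its zero $(x^*,u_I^*,v^*)$. By (2) and (3), its value at $(\hat x,\hat u_I,\hat v)$ is

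$$\Big(\sum_{i\notin I}\hat u_i\nabla f_i(\hat x),\ \ \Big(\frac{u_i-\hat u_i}{k\hat u_i}\Big)_{i\in I},\ \ \frac{v-\hat v}k\Big).$$

Using C3 and the bound on the inactive multipliers, we obtain

$$|\hat x-x^*|+|\hat w-w^*|\le C'k^{-1}\big(|w-w^*|+|\hat w-w^*|\big),$$

where $C'$ depends only on the problem. Take $C=2C'$. □

For large $k$ the lemma gives $|\hat w|\le\delta k$ as well. Hence a sequence that once satisfies $|w^s|\le\delta k$ converges and obeys (8).

Fix a small $\sigma\le\min\{1,\delta/2\}$, and let $z$ be the projection of $v/k$ onto the ball of radius $\sigma$. Comparison with $y(\sigma,z)$ in (18) shows that every step satisfies

$$B+\tfrac12|\hat v|^2\le\tfrac12(|v|-\sigma k)_+^2+C_0(k+|u|_1), \tag{19}$$

where $C_0\ge1$ is independent of $k$ and $w$.

The next lemma is the only place where A3 is used. The device of differentiating along a definable curve of supposed counterexamples is due to Kurdyka [11], among others. Bolte, Hochart and Pauwels [5] used it to show that slightly relaxed definable inequalities satisfy the Mangasarian-Fromovitz condition. We need a quantitative version that also controls the inactive inequalities and the equalities.

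**Lemma 6.2.** *Assume* A2 *and* A3, *and let $\varepsilon>0$. For all large $k$, all $x\in\Omega_k^\circ$ and all $r\in[t,1]$, there is a $d\in\mathbf R^n$ such that, with $\gamma=\ln r/\ln t\in[0,1]$:*

(a) $|d|\le\varepsilon k/\ln k$;

(b) $\nabla f_i(x)^Td\ge\frac12-2(kf_i(x)+1)\ell_i(x)/\ln k$ *for* $i=1,\dots,p$;

(c) *if* $|g(x)|\le2r$, *then* $|t\nabla g(x)d+\gamma g(x)|\le\varepsilon r$.

**Proof:** An o-minimal structure over the real field remains o-minimal when the exponential function is added [15]. We may therefore regard (a)–(c) as definable conditions.

We use two standard facts [7]. First, a definable family of nonempty sets has a definable selection. Second, a definable function of $t>0$ is $C^1$ and monotone for small $t$. In particular, it is eventually positive, negative or zero, and it has a limit in $[-\infty,\infty]$ as $t\downarrow0$.

Suppose the assertion fails for arbitrarily small $t$. Then it fails for all small $t$, and we can select counterexamples $x(t)$, $r(t)$ definably. We show that $d=-x'(t)$ satisfies (a)–(c) for small $t$, which is a contradiction. Write $\tau=\ln(1/t)$.

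If $H$ is bounded and definable, then $H'$ is integrable near $0$, whereas $1/(t\tau)$ is not. Since $t\tau H'$ has a limit, it follows that

$$t\tau H'(t)\to0. \tag{20}$$

Applied to the coordinates of $x(t)$, this proves (a).

For (b), put $\phi(t)=f_i(x(t))+t>0$ and $\ell=\ln(M/\phi)$, so that $\nabla f_i^Td=1-\phi'$. If $\phi'\le\frac12$ for small $t$, we are done. Otherwise $\phi'>\frac12$ for small $t$, and so $\phi\ge t/2$. Then $\ell/\tau^2$ is positive and tends to zero, so it is nondecreasing in $t$ near $0$. Taking its logarithmic derivative gives $\phi'\le2\phi\ell/(t\tau)$, which implies (b).

For (c), we may suppose that $H=g(x(t))/r(t)$ satisfies $|H|\le2$ for all small $t$. By l'Hôpital's rule, $tr'/r$ and $\gamma=\ln r/\ln t$ have the same limit, which lies in $[0,1]$. By (20),

$$-t\nabla g\,d=t(rH)'=\frac{tr'}r\,g+r\,tH'=\gamma g+o(r).\qquad\square$$

Multiplying (3) by the vector $d$ associated with $\hat x$, and using (b) and (2), we find

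$$\tfrac12|\hat u|_1\le\frac{2B}{\ln k}+\nabla f_0(\hat x)^Td-\hat v^T\nabla g(\hat x)d. \tag{21}$$

The gradients are bounded on $\Omega_{k_0}$. By (a), for any $\varepsilon>0$ and all large $k$, every step therefore satisfies

$$|\hat u|_1\le\frac{4B+\varepsilon k(1+|\hat v|)}{\ln k}. \tag{22}$$

Suppose in addition that $|v|,|\hat v|\le kr$ for some $r\in[t,1]$. Then $|g(\hat x)|\le2r$, and

$$k\hat v^Tg(\hat x)=\hat v^T(v-\hat v)\le\tfrac12(|v|^2-|\hat v|^2).$$

Using (c) in (21), we obtain, for any $\varepsilon>0$ and all large $k$,

$$|\hat u|_1+\gamma|\hat v|^2\le\gamma|v|^2+\varepsilon(B+k+k^2r^2),\qquad\gamma=\frac{\ln r}{\ln t}. \tag{23}$$

The thresholds for $k$ in (22) and (23) do not depend on $w$ or $r$.

**Proof of Theorem 4.3:** Put $C_1=2C_0(1+2/\delta)$, and fix $\varepsilon>0$ with

$$64C_0\varepsilon<\sigma^2,\qquad12C_1(1+C_1)\varepsilon<1.$$

Take $k$ so large that Lemma 6.1 and the remark after it apply, (22) and (23) hold, and $\max\{1/k,4/\ln k\}\le\varepsilon$. Consider any MBAL sequence with parameter $k$. Let $B_s$ be the value of $B$ in the step from $w^s$.

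We first bound the multipliers. Put $\mu_s=|u^s|_1/k^2$, $\zeta_s=|v^s|/k$ and $b_s=B_s/k^2$. By (19) and (22),

$$b_s+\tfrac12\zeta_{s+1}^2\le\tfrac12(\zeta_s-\sigma)_+^2+C_0\mu_s+C_0\varepsilon,\qquad\mu_{s+1}\le\varepsilon(b_s+1+\zeta_{s+1}).$$

Add $2C_0$ times the second inequality to the first. Since $2C_0\varepsilon\le\sigma/2<1$, the terms in $b_s$ can be dropped, and

$$\tfrac12\zeta^2-2C_0\varepsilon\zeta\ge\tfrac12(\zeta-\sigma/2)_+^2-C_0\varepsilon\quad\text{for all }\zeta.$$

Hence $E_s=2C_0\mu_s+\frac12(\zeta_s-\sigma/2)_+^2$ satisfies

$$E_{s+1}\le C_0\mu_s+\tfrac12(\zeta_s-\sigma)_+^2+4C_0\varepsilon\le\max\{E_s/2,\ E_s-\sigma^2/8\}+4C_0\varepsilon.$$

The two terms in the maximum correspond to $\zeta_s\le\sigma$ and $\zeta_s>\sigma$. It follows that $\limsup E_s\le8C_0\varepsilon<\sigma^2/8$. Thus $|v^s|\le\sigma k$ for large $s$, and

$$\lambda:=\limsup_{s\to\infty}|u^s|_1\le4\varepsilon k^2.$$

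Suppose now that $|w^s|>\delta k$ for every $s$. Then $|u^s|_1\ge\delta k/2$ for large $s$, so $\lambda>0$, and (19) gives

$$\max\{k,\ B_s,\ |v^{s+1}|^2\}\le C_1|u^s|_1. \tag{24}$$

Define $r>0$ by $k^2r^2=2C_1\lambda$. Then $t\le r\le1$, and $k$, $B_s$ and $|v^s|^2$ are at most $k^2r^2$ for large $s$. So (23) applies to all late steps with the same $\gamma$. With $Y_s=|u^s|_1+\gamma|v^s|^2$, it reads

$$Y_{s+1}\le\gamma|v^s|^2+6C_1\varepsilon\lambda. \tag{25}$$

By (25) and (24), $\gamma|v^{s+1}|^2$ is bounded both by $\gamma|v^s|^2+6C_1\varepsilon\lambda$ and by $C_1|u^s|_1$. Average these bounds with weights $C_1/(1+C_1)$ and $1/(1+C_1)$, and apply (25) once more. The result is

$$Y_{s+2}\le\frac{C_1}{1+C_1}Y_s+12C_1\varepsilon\lambda.$$

Therefore $\lambda\le\limsup Y_s\le12C_1(1+C_1)\varepsilon\lambda<\lambda$, a contradiction. So $|w^s|\le\delta k$ for some $s$, and Lemma 6.1 completes the proof. □

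**Proof of Theorem 4.4:** If $|u|\le\delta k$, apply Lemma 6.1. Otherwise (19) and (22), with $q=0$, give $|\hat u|_1\le C|u|/\ln k$. In this case $|u^*|=O(|u|/k)$ and $|u|\le2|u-u^*|$ for large $k$, so the upper bound follows.

For the lower bound, take

$$f_0(x)=x^2,\qquad f_1(x)=2+x,\qquad f_2(x)=(1-x^2)(x-3)^2 .$$

The unique solution is $x^*=0$, with $u^*=0$, and all the assumptions hold. Let $u_1=100k$ and $u_2=u_1/(4\ln k)$. On $[-1,1]$ we have $f_1\le3$ and $f_2\le16$. For $x$ in this interval and large $k$,

$$F(x,u,k)-F(3,u,k)\ge-9+100\Big(\ln\frac{1+5k}{1+3k}-\frac{\ln(1+16k)}{4\ln k}\Big)>0,$$

because the bracket tends to $\ln\frac53-\frac14>\frac14$. Hence $\hat x\notin[-1,1]$, so $f_2(\hat x)\le0$. By (2), $\hat u_2\ge u_2=\|u-u^*\|/(4\ln k)$. □
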